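\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\SP}{\mathrm{SP}}
\newcommand{\SPC}{\mathrm{SPC}}
\newcommand{\SPT}{\mathrm{SPT}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\Cat}{\textup{Cat-GS}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\MRs}{\mathrm{MR}}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\VP}{\textup{\textsc{Voter Partition}}}
\newcommand{\tp}{\operatorname{top}}

\title{Explaining Preferences by Patterns of Different Kinds}
\author{Claude}
\date{Autonomous unpublished manuscript}

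\begin{document}
\maketitle

\begin{abstract}
An electorate may consist of a few groups whose preferences are structured in different ways: one group may follow an axis and another a decision tree. Kraiczy and Elkind showed that, for a class of domains defined by forbidden minors, one can decide in polynomial time whether a profile splits into two groups from the \emph{same} domain. They asked what happens for two different domains. We give a polynomial-time algorithm for any two domains from a larger class, which also contains preferences single-peaked on a circle or on a tree. If each group is to be single-peaked on a line or a circle, group-separable or caterpillar group-separable, the algorithm runs in linear time. For every fixed number of groups and every mixture of the seven domains studied by Kraiczy and Elkind, we then determine whether the problem is in P or NP-complete. For example, two axes together with two caterpillars can be found in polynomial time, whereas the problem for three caterpillars is NP-complete, which answers another of their questions. Finally, for hereditary domains closed under duplicating votes and concatenating profiles, the problem for two groups from the same domain is NP-hard whenever the condition behind our algorithm fails.
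\end{abstract}

\section{Introduction}

A town asks its residents to rank several designs for a new library. Emma and Farid think only about the budget. They disagree on how much should be spent, but each of them likes a design less as its cost moves away from the amount they have in mind. Grace and Hugo proceed by yes/no questions: first whether the old building is kept, then whether there is a caf\'e, and so on. The first two votes are single-peaked \citep{B48}, and the other two are group-separable \citep{I64}. An observer who is given only the rankings sees neither the axis, nor the decision tree, nor which residents use which. Can the observer find an explanation of this form efficiently?

This question has been studied when all groups have the same kind of structure. Splitting a profile into $k$ single-peaked profiles is NP-complete for $k\ge3$ \citep{ELP17} and polynomial-time solvable for $k=2$ \citep{Y20}. The main theorem of \citet{KE22} extends the latter result to a class of domains defined by forbidden minors, which we call \emph{basic}. It covers seven named domains: single-peaked ($\SP$), group-separable ($\GS$), caterpillar group-separable ($\Cat$), and best-, medium-, worst- and value-restricted ($\BR,\MRs,\WR,\VR$). Their argument depends on both groups avoiding the same minors. They leave open the case of two different domains, such as $\SP$ and $\GS$, and the case of $k\ge3$ caterpillars.

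\paragraph{Our Contribution}
We strengthen the theorem of Kraiczy and Elkind and settle both questions. Call a domain \emph{anchored} if, in every profile outside the domain, \emph{every} voter belongs to a set of at most three voters that is already outside the domain.

In Section~\ref{sec:two} we solve the two-group problem in polynomial time for any two efficiently recognizable anchored domains, equal or not. All basic domains are anchored, and so are single-peakedness on a circle ($\SPC$) and on a tree ($\SPT$). For any two domains among $\SP$, $\SPC$, $\GS$ and $\Cat$, the running time for $n$ voters and $m$ candidates is $O(nm)$, which is linear in the input size. By comparison, the algorithm of Kraiczy and Elkind starts by testing $\Theta(m^3)$ subprofiles for membership. If up to $t$ voters may be discarded, the problem is fixed-parameter tractable in $t$.

In Section~\ref{sec:many} we classify all mixtures of the seven named domains, for every fixed number of groups. Some cases with three or four groups are tractable. For instance, the problem with $s$ axes, $g$ decision trees and $c$ caterpillars is in P if $s+g\le2$ and $c+g\le2$, and is NP-complete otherwise.

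In Section~\ref{sec:additive} we prove a converse to our first result for hereditary domains closed under duplication and concatenation: if such a domain is not anchored, its two-group problem is NP-hard. This applies to value restriction in the original sense of \citet{S66}, a weaker requirement than $\VR$.

\paragraph{Related Work}
The closest papers are those of \citet{Y20} and \citet{KE22}. Like them, we reduce to 2-SAT, and one of our hardness proofs reuses a gadget of the latter paper. \citet{JPE18} solve the two-group problem for single-crossing preferences. Other measures of closeness to a domain include deletions \citep{BCW16} and swaps \citep{F26}; see the survey of \citet{survey}. Caterpillar group-separable preferences were introduced by \citet{FKO20}.

Several of our tools have precedents. \citet{FL20} use one complete vote to guide the search for an axis for incomplete votes. Our description of all circles compatible with two votes is a variant of the known description of all axes of a single-peaked profile \citep{DF94,survey}. Our algorithms for three and four groups enumerate polynomially many ways to separate two kinds of groups, a strategy familiar from list partitions of graphs \citep{FHKM03}.

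\section{Preliminaries}\label{sec:prelim}

A \emph{vote} is a linear order on a set $C$ of $m$ candidates, written from best to worst. We write $a\succ_v b$ if $v$ prefers $a$ to $b$, $v|_A$ for the restriction of $v$ to $A\subseteq C$, and $\tp(v)$ for its first candidate. A \emph{prefix} of $v$ is the set of its $i$ best candidates, for some $i\ge1$. A \emph{profile} $P$ has $n$ voters, each with a vote. We use the same letter for a voter and her vote, and regard a set of voters as a profile. Intervals $[a,b]$ consist of integers. Running times refer to the usual word RAM.

A \emph{domain} is a collection of profiles that contains the profiles with no voters and is closed under renaming candidates, reordering voters and deleting voters. It is \emph{hereditary} if it is also closed under deleting candidates.

\begin{definition}[Single-peaked preferences]
A vote is \emph{single-peaked on a graph} with vertex set $C$ if each of its prefixes induces a connected subgraph. A profile is in $\SP$, $\SPC$ \citep{PL20} or $\SPT$ \citep{D82} if all its votes are single-peaked on one path (the \emph{axis}), one cycle or one tree, respectively. Profiles with $m\le2$ count as members of $\SPC$.
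\end{definition}

\begin{definition}[Group-separable preferences]
Let $T$ be a rooted binary tree with leaf set $C$, and identify each node with the set of leaves below it. A vote is \emph{$T$-consistent} if, at every internal node, it ranks one child entirely above the other. A profile is in $\GS$ if all its votes are consistent with one tree. It is in $\Cat$ if this tree can be a \emph{caterpillar}, that is, if the candidates can be listed as $d_0,\dots,d_{m-1}$ so that the internal nodes are the sets $C_i=\{d_0,\dots,d_i\}$, $i\ge1$.
\end{definition}

Every node of $T$ occupies consecutive positions in a $T$-consistent vote. For a caterpillar, consistency of $v$ means that $d_i$ is first or last in $v|_{C_i}$ for each $i$.

A profile \emph{contains the minor} $Q$ if deleting voters and candidates turns it into a copy of $Q$. A \emph{$j$-minor} consists of three votes on three candidates with three different candidates in position $j$. The domains $\BR$, $\MRs$ and $\WR$ forbid all $j$-minors for $j=1$, $2$ and $3$, respectively. Following \citet{KE22}, we put $\VR=\BR\cap\MRs\cap\WR$. The \emph{Latin square} $(abc,bca,cab)$ is a $j$-minor for every $j$.

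\begin{definition}
A domain is \emph{basic} (with parameter $\ell$) if it is defined by forbidding finitely many minors, each made of two distinct votes on at most $\ell$ candidates, together with all $j$-minors for $j$ in some subset of $\{1,2,3\}$.\footnote{This is the hypothesis of the main theorem of \citet{KE22} in the form that their proof uses. It matters that \emph{all} $j$-minors are forbidden once one is; see Corollary~\ref{cor:cond}.}
\end{definition}

Let $\mathcal D=\{\SP,\GS,\Cat,\BR,\MRs,\WR,\VR\}$. All domains in $\mathcal D$ are basic, and $\SP\subseteq\WR$ and $\Cat\subseteq\GS\subseteq\MRs$ \citep{BH11,KE22}. In particular, these domains are hereditary, closed under duplicating votes, and recognizable in polynomial time.

For fixed domains $X_1,\dots,X_k$ we study the following problem.
\begin{tcolorbox}
$(X_1,\dots,X_k)$-\VP:\\
\textbf{Input}: A profile $P$.\\
\textbf{Question}: Can the voters be divided into possibly empty groups $P_1\in X_1,\dots,P_k\in X_k$?
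\end{tcolorbox}
\noindent When all $X_i$ equal $X$, this is the problem \textsc{$X$ Voter $k$-Partition} of \citet{KE22}.

\section{Partitioning Voters between Two Domains}\label{sec:two}

\begin{definition}
A domain $X$ is \emph{anchored} if for every profile $U\notin X$ and every voter $z\in U$ there are voters $u,v\in U$ with $\{z,u,v\}\notin X$. The voters $z,u,v$ need not be distinct.
\end{definition}

Thus, once one member $z$ of a group is known, membership in $X$ is a condition on pairs of voters. We call $z$ an \emph{anchor}. This section proves the following two theorems.

\begin{theorem}\label{thm:two}
Let $X$ and $Y$ be anchored domains.
\begin{enumerate}
\item[(a)] $(X,Y)$-\VP{} can be solved with $O(n^2)$ membership tests on profiles of at most three voters, and $O(n^2)$ further time.
\item[(b)] If these tests take polynomial time, then one can decide in time $2.3146^t(nm)^{O(1)}$ whether deleting at most $t$ voters produces a yes-instance.
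\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fast}
All basic domains, $\SPC$ and $\SPT$ are anchored. Moreover, $(X,Y)$-\VP{} can be solved in time $O(nm)$ if $X,Y\in\{\SP,\SPC,\GS,\Cat\}$, and in time $O(nm^{\max\{3,\ell\}})$ if $X$ and $Y$ are basic with parameter $\ell$.
\end{theorem}

Since $\SPC$ and $\SPT$ are recognizable in polynomial time \citep{PL20,T89}, we get the following.

\begin{corollary}
$(X,Y)$-\VP{} is in \textup{P} whenever each of $X$ and $Y$ is basic, $\SPC$ or $\SPT$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Fix a voter $r$, and search for voters $u_1,u_2,u_3,u_4$ with $\{r,u_1,u_2\}\notin X$ and $\{r,u_3,u_4\}\notin Y$. If either search fails, then $P\in X$ or $P\in Y$, and we accept. Otherwise consider any solution $(U,W)$. If $r\in U$, then $u_1$ or $u_2$ is in $W$. If $r\in W$, then $u_3$ or $u_4$ is in $U$. Hence one of the four pairs $(r,u_1)$, $(r,u_2)$, $(u_3,r)$, $(u_4,r)$ lies in $U\times W$.

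For each of these pairs $(y,z)$ we build a 2-SAT formula. The variable $x_v$ says that $v\in U$. We include the clauses $x_y$ and $\neg x_z$ and, for all voters $u,v$, possibly equal, the clauses
\[
\neg x_u\vee\neg x_v\quad\text{if }\{y,u,v\}\notin X,
\qquad\qquad
x_u\vee x_v\quad\text{if }\{z,u,v\}\notin Y.
\]
As $X$ and $Y$ are anchored and closed under deleting voters, the satisfying assignments are exactly the solutions with $y\in U$ and $z\in W$. Satisfiability is decided in time linear in the size of the formula \citep{APT79}.

(b) We use the standard translation of such deletion problems into vertex cover. Try all choices of $y,z\in P\cup\{\bot\}$, where $\bot$ stands for an empty group. Build a graph $H$ with two adjacent vertices $v_X,v_Y$ for each voter $v$. If $y\ne\bot$, join distinct vertices $u_X,v_X$ when $\{y,u,v\}\notin X$. Call $v_X$ \emph{blocked} if $y=\bot$ or $\{y,v\}\notin X$. Do the same for $Y$ and $z$. Finally, extend each blocked vertex to a triangle with two new vertices. If $b$ vertices are blocked, then $H$ has a perfect matching with $n+b$ edges.

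Some maximum independent set contains one new vertex from each triangle and no blocked vertex. Its other vertices describe disjoint groups $U\in X$ and $W\in Y$. Conversely, any such groups give an independent set of size $b+|U|+|W|$ for a suitable choice of $y,z$. So we must decide whether, for some choice, $H$ has a vertex cover of size at most $n+b+t$. \citet{LNRRS14} show that, for a graph $H$ with maximum matching size $\mu$, the existence of a vertex cover of size at most $\mu+t$ can be decided in time $2.3146^t|H|^{O(1)}$.
\end{proof}

To avoid looking at all pairs of voters, we describe the explanations that a vote shares with the anchor by a box.

\begin{definition}
A domain $X$ \emph{has boxes of dimension $d=d(m)$} if from two votes $z,v$ one can compute, in time $O(d+m)$, a set $B_z(v)$ that is empty or a product of $d$ subintervals of $[0,m]$, such that for every profile $U$ containing $z$,
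\[
U\in X\iff\bigcap_{v\in U}B_z(v)\ne\varnothing .
\]
\end{definition}

\begin{lemma}\label{lem:box}
If $X$ and $Y$ have boxes of dimension at most $d$, then they are anchored, and $(X,Y)$-\VP{} can be solved in time $O(n(d+m))$.
\end{lemma}
\begin{proof}
If the boxes $B_z(v)$, $v\in U$, have no common point, then one of them is empty, or in some coordinate the largest lower endpoint exceeds the smallest upper endpoint. Either way, one pass finds $u,v$ with $B_z(u)\cap B_z(v)=\varnothing$, and then $\{z,u,v\}\notin X$. So the domains are anchored, and the four pairs $(y,z)$ from the proof of Theorem~\ref{thm:two}(a) are found within the time bound.

We replace the clauses for $X$ as follows. If $B_y(v)$ is empty, add $\neg x_v$. Otherwise write $B_y(v)=\prod_i[l_i(v),h_i(v)]$ and add, for each $i$,
\[
x_v\to g_{i,\,l_i(v)}\qquad\text{and}\qquad x_v\to\neg g_{i,\,h_i(v)+1}.
\]
The new variable $g_{i,\theta}$ says that coordinate $i$ of the common point is at least $\theta$. Radix sort the pairs $(i,\theta)$ that occur, and add $g_{i,\theta'}\to g_{i,\theta}$ for successive values $\theta<\theta'$. A common point of the boxes of $U$ gives values of the new variables that satisfy these clauses. Conversely, the clauses force $l_i(u)\le h_i(v)$ for all $u,v\in U$ and all $i$, so a common point exists. Treat $Y$ in the same way, with $z$ and $\neg x_v$ in place of $y$ and $x_v$. The formula has $O(n(d+1))$ clauses.
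\end{proof}

\begin{proposition}\label{prop:basic}
A basic domain with parameter $\ell$ has boxes of dimension $O(m^{\max\{3,\ell\}})$.
\end{proposition}
\begin{proof}
Create a coordinate for each forbidden two-vote minor $(\sigma,\tau)$ and each injection of its candidates into $C$. A vote gets the interval $\{0\}$ if it agrees with $\sigma$ there, $\{1\}$ if it agrees with $\tau$, and $\{0,1\}$ otherwise. Also create a coordinate for each forbidden position $j$ and each triple of candidates. Name the triple $\{a,b,c\}$ so that $z$ ranks $c$ in position $j$ within it. A vote gets $\{0\}$, $\{1\}$ or $\{0,1\}$ according to whether it has $a$, $b$ or $c$ in that position. For a profile containing $z$, the intersection in a coordinate is empty exactly when a corresponding minor is present.
\end{proof}

\paragraph{Circles and Axes}
Number the candidates so that the anchor is $z=1\,2\cdots m$. Assume $m\ge4$, as all smaller profiles are in $\SPC$. Candidates $1$ and $m$ divide a cycle into two \emph{sides}, and $z$ is single-peaked on the cycle exactly when the numbers increase from $1$ to $m$ along both sides. For $i\in[2,m-2]$ put $t_i=0$ if $i$ and $i+1$ are on the same side (equivalently, adjacent), and $t_i=1$ otherwise. The cycles on which $z$ is single-peaked correspond bijectively to these \emph{codes} $t\in\{0,1\}^{m-3}$. Say that a vote $v$ \emph{fixes} $i\in[2,m-2]$ if neither $[1,i]$ nor $[i+1,m]$ is a prefix of $v$.

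\begin{lemma}\label{lem:code}
Suppose that $v$ is single-peaked on the cycle with code $t$. Then $v$ is single-peaked on the cycle with code $t'$ if and only if $t'_i=t_i$ for all $i$ fixed by $v$.
\end{lemma}
\begin{proof}
Let $A=[1,i]$ and $\bar A=[i+1,m]$. Suppose that $v$ fixes $i$, and let $S$ be the shortest prefix of $v$ that meets both sets. As both have at least two elements and neither is a prefix, $C\setminus S$ meets both as well. Consider any cycle on which $z$ and $v$ are single-peaked. Exactly two edges join $A$ to $\bar A$. Since $S$ and $C\setminus S$ are arcs, one of these edges lies within $S$ and the other within $C\setminus S$. Since $[1,i-1]$ and $[1,i+1]$ are arcs, each of $i$ and $i+1$ is on one of these edges. Hence the code of this cycle obeys the rule
\begin{equation}\label{eq:rule}
t_i=0\iff S\text{ contains both or neither of }i,\ i+1.
\end{equation}
This proves necessity. Now suppose that $v$ does not fix $i$. Changing $t_i$ alone reverses the arc $A$ in place. Every prefix of $v$, or its complement, is contained in $A$ or in $\bar A$, so it remains an arc. Changing such coordinates one at a time proves sufficiency.
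\end{proof}

\begin{proposition}\label{prop:sp}
$\SPC$ and $\SP$ have boxes of dimension at most $m$.
\end{proposition}
\begin{proof}
Running minima and maxima give the first and last positions of $[1,i]$ and of $[i+1,m]$ in $v$, for all $i$, in time $O(m)$. These determine whether $v$ fixes $i$, and the length of $S$. Set the fixed coordinates by~\eqref{eq:rule} and the others to $0$, and test in time $O(m)$ whether $v$ is single-peaked on the resulting cycle. If not, let $B_z(v)=\varnothing$. If so, let $B_z(v)$ consist of all codes with these values in the fixed coordinates. By Lemma~\ref{lem:code} and~\eqref{eq:rule}, in both cases $B_z(v)$ is the set of codes of the cycles on which $z$ and $v$ are single-peaked.

A profile is in $\SP$ if and only if it is in $\SPC$ after a new candidate is appended to the end of every vote: cutting the cycle at the new candidate gives the axis.
\end{proof}

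For later use, we spell out Lemma~\ref{lem:code} for axes. The code is $(t_2,\dots,t_{m-1})$, where $t_i=0$ means that $i$ and $i+1$ lie on the same side of candidate $1$. A vote fixes $i$ exactly when $[1,i]$ is not one of its prefixes.

\paragraph{Decision Trees}
Again let $z=1\,2\cdots m$. The trees with which $z$ is consistent are those whose nodes are intervals.

\begin{proposition}\label{prop:gs}
$\GS$ and $\Cat$ have boxes of dimension at most $m+1$.
\end{proposition}
\begin{proof}
A tree with which both $z$ and $v$ are consistent is a separating tree of the permutation $v$. In time $O(m)$ one can find such a tree $T$ or determine that there is none \citep{BBL98}. In the latter case let $B_z(v)=\varnothing$.

Call an internal node of $T$ \emph{positive} if $z$ and $v$ order its children in the same way, and \emph{negative} otherwise. Let $F(v)$ be the set of internal nodes whose sign differs from that of their parent, where the root is treated as having a positive parent. For $a<b$,
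\begin{equation}\label{eq:parity}
b\succ_v a\iff\text{an odd number of members of $F(v)$ contain $[a,b]$}.
\end{equation}
By downward induction on $b-a$, this determines whether $[a,b]\in F(v)$. So $F(v)$ does not depend on $T$, and its members are nodes of every tree for $z$ and $v$. Conversely, suppose that they are all nodes of a tree $T'$ for $z$. By~\eqref{eq:parity}, whether $b\succ_v a$ for $a<b$ depends only on the lowest common ancestor of $a$ and $b$ in $T'$, so $v$ is $T'$-consistent.

A family of intervals extends to a binary tree of intervals exactly when it is \emph{laminar}, that is, has no members $[a,b]$ and $[c,e]$ with $a<c\le b<e$. It extends to a caterpillar exactly when it is a chain under inclusion. So a profile $U\ni z$ is in $\GS$ (in $\Cat$) if and only if all $F(v)$, $v\in U$, are defined and their union is laminar (a chain). For $c\in[1,m]$ put
\[
l_c(v)=\max\bigl(\{c\}\cup\{e:[c,e]\in F(v)\}\bigr),\quad
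h_c(v)=\min\bigl(\{m\}\cup\{b:[a,b]\in F(v),\ a<c\le b\}\bigr).
\]
The union is laminar if and only if $l_c(u)\le h_c(v)$ for all $c$ and all $u,v\in U$. Thus $B_z(v)=\prod_c[l_c(v),h_c(v)]$ works for $\GS$. A laminar family is a chain if and only if its members have a common point. So for $\Cat$ we add one more factor, the intersection of $[1,m]$ with all members of $F(v)$.

One traversal of $T$ computes all these values. In particular, $h_c(v)$ is the right end of the lowest member of $F(v)$ at or above the node whose children separate $c-1$ from $c$, and is $m$ if there is none.
\end{proof}

Theorem~\ref{thm:fast} now follows from Lemma~\ref{lem:box}, Propositions~\ref{prop:basic}--\ref{prop:gs} and the next proposition, which is proved in Appendix~\ref{app:tree}.

\begin{proposition}\label{prop:tree}
$\SPT$ is anchored.
\end{proposition}

\section{Partitioning Voters among Three or More Domains}\label{sec:many}

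The complexity for more groups is governed by three subfamilies of $\mathcal D$:
\[
\mathcal A=\mathcal D\setminus\{\Cat\},\qquad
\mathcal B=\{\Cat,\GS,\MRs,\WR\},\qquad
\mathcal C=\{\Cat,\GS,\MRs,\BR\}.
\]

\begin{theorem}\label{thm:many}
Fix $X_1,\dots,X_k\in\mathcal D$. If one of $\mathcal A,\mathcal B,\mathcal C$ contains $X_i$ for at least three indices $i$, then $(X_1,\dots,X_k)$-\VP{} is \textup{NP}-complete. Otherwise it is in \textup{P}.
\end{theorem}

\begin{corollary}
\textup{\textsc{Cat-GS Voter $k$-Partition}} is \textup{NP}-complete for every $k\ge3$, whereas $(\Cat,\Cat,\SP,\SP)$-\VP{} and $(\Cat,\SP,\GS)$-\VP{} are in \textup{P}.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:many}, hard cases]
Membership in NP is clear. Let $\mathcal F\in\{\mathcal A,\mathcal B,\mathcal C\}$ contain $X_i$ for exactly $q\ge3$ indices. We reduce from graph $q$-coloring \citep{GJ79}. Given a graph $G$, take $2k+1$ disjoint copies of it, and let their vertices be the voters. We will construct votes with the following properties.
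\begin{enumerate}
\item[(H1)] Every independent set belongs to every domain in $\mathcal F$.
\item[(H2)] A set of at least three voters that contains an edge belongs to no domain in $\mathcal F$.
\item[(H3)] A set of at least three voters belongs to no domain in $\mathcal D\setminus\mathcal F$.
\end{enumerate}
By (H1), a $q$-coloring gives a solution, with the other groups empty. Conversely, in a solution the groups with at most two voters meet at most $2k$ copies of $G$. Some copy is therefore covered by larger groups. By (H3) there are at most $q$ of these, and by (H2) they are independent.

\medskip\noindent\textbf{Case 1: $\mathcal F=\mathcal A$.}
All votes start with a candidate $p$ and continue with blocks of candidates in a common order. For each edge $\{x,y\}$ there is a block of three candidates, ranked $abc$ by $x$, $bca$ by $y$, and $cab$ by everyone else. This is the gadget of \citet{KE22}. For each voter $v$ there is a block of two candidates, which $v$ ranks in one way and everyone else in the other.

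An edge and a third voter give a Latin square, which proves (H2). If two voters are restricted to their own two-candidate blocks, no candidate is in an extreme position in both votes. So they are not in $\Cat$, which proves (H3).

In an independent set, each block is ordered in at most two ways. So is each triple of candidates, and hence the set is in $\VR$. Two votes on at most three candidates share an extreme candidate, so each block is group-separable, and joining the trees of the blocks shows that the set is in $\GS$. Any two cyclic shifts of $abc$ agree on some pair, so each block splits into two parts that are each ordered unanimously. Starting from $p$, extend an axis block by block, placing one part on the left and the other on the right, with better candidates closer to $p$. This shows that the set is in $\SP$, and (H1) follows.

\medskip\noindent\textbf{Case 2: $\mathcal F=\mathcal B$.}
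Start with the single candidate $p$ and extend all votes in steps, each with new candidates. Perform steps I and II for every edge $\{x,y\}$, and step III for every voter $x$. In the table, $\pi$ is the ranking that the voter in question has built so far.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $x$ & $y$ & other voters\\
\midrule
Step I & $a\,b\,\pi$ & $b\,a\,\pi$ & $a\,\pi\,b$\\
Step II & $b\,\pi\,a$ & $b\,a\,\pi$ & $\pi\,a\,b$\\
Step III & $c_x\,\pi$ & & $\pi\,c_x$\\
\bottomrule
\end{tabular}
\end{center}
On $\{a,b,p\}$, an edge and a third voter give a $2$-minor in step I and a $3$-minor in step II. This proves (H2). Voter $x$ is the only one who ranks $c_x$ above $p$. So any three voters $u,v,w$ give a $1$-minor on $\{c_u,c_v,c_w\}$, which excludes $\BR$ and $\VR$. If they had a common axis, the candidates that each ranks above $p$ would form an interval next to $p$. Two of these three intervals would be on the same side and hence nested, which is impossible. This proves (H3).

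For (H1), fix an independent set. We claim that its votes can be built by adding one candidate at a time, at the top or at the bottom, so that each candidate is put at the top either by all its voters or by at most one. In step I, add $b$ and then $a$ if $x$ is in the set (so $y$ is not), and add $a$ and then $b$ otherwise. In step II, add $a$ and then $b$. Step III is immediate. The claim shows that the set is in $\Cat$, and hence in $\GS$ and $\MRs$. In any triple, the candidate added last is ranked last either by no voter or by all but at most one. So there is no $3$-minor, and the set is in $\WR$.

\medskip\noindent\textbf{Case 3: $\mathcal F=\mathcal C$.}
Reverse all votes of Case 2. This exchanges $\BR$ with $\WR$ and preserves $\MRs$, $\GS$ and $\Cat$, so (H1) and (H2) hold. Any three voters now give a $3$-minor, which excludes $\WR$, $\VR$ and $\SP$.
\end{proof}

We turn to the algorithms. From now on in this section, duplicates are removed, so that all votes in $P$ are distinct. Our aim is to reach the following situation after polynomially many guesses.

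\begin{lemma}\label{lem:lists}
Fix $X_1,\dots,X_k\in\mathcal D$. If each voter comes with a list of at most two permitted groups, then the existence of a solution that respects the lists can be decided in polynomial time.
\end{lemma}
\begin{proof}
For each group, guess an anchor $z_i$ or that the group is empty. One Boolean variable per voter selects an entry of her list, so ``$u$ is in group $i$'' is a literal or a constant. Enforce the guesses, and forbid $u$ and $v$ from both being in group $i$ whenever $\{z_i,u,v\}\notin X_i$. This is an instance of 2-SAT, and it is correct because the domains are anchored.
\end{proof}

\paragraph{Frames}
For a caterpillar $T$, let $W_T$ be the set of all $T$-consistent voters in $P$. We first enclose $W_T$ in a set that we can guess. A \emph{frame} is a pair of a voter $w$ and a candidate $p$. Write
\[
w=a_r\cdots a_1\;p\;b_1\cdots b_s .
\]
Let $E=E(w,p)$ be the set of voters who rank each $a_i$ first or last within $\{p,a_1,\dots,a_i\}$, and each $b_i$ first or last within $\{p,b_1,\dots,b_i\}$. The \emph{signature} of a voter is the set of candidates she ranks above $p$.

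\begin{lemma}\label{lem:frame}
If $W_T\ne\varnothing$, there is a frame such that $W_T\subseteq E$ and the voters in $W_T$ have distinct signatures.
\end{lemma}
\begin{proof}
Let $T$ be given by $d_0,\dots,d_{m-1}$. Take $p=d_0$ and any $w\in W_T$. A vote in $W_T$ is built from $p$ by adding $d_1,d_2,\dots$ at the top or at the bottom, and its signature records these choices. Applied to $w$, this shows that $(a_i)$ and $(b_i)$ are subsequences of $(d_i)$. Hence $W_T\subseteq E$.
\end{proof}

The next two lemmas describe how groups of other kinds can meet $E$.

\begin{lemma}\label{lem:bw}
Given a frame, one can list in polynomial time partitions $E=E_0\cup E_1\cup E_2$, each with at most four signatures occurring in $E_0$, with the following property. For all $U,U'\subseteq P$ with $U\in\WR$ and $U'\in\BR$, not necessarily disjoint, some listed partition has $U\cap E_2=U'\cap E_1=\varnothing$.
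\end{lemma}
\begin{proof}
If $U$ or $U'$ misses $E$, take $E_2=E$ or $E_1=E$, respectively. Assume that both meet $E$. For $v\in E$, let $\alpha(v)$ be the binary number whose bit $i$ is $1$ exactly when $a_i\succ_v p$, with higher bits more significant. Put $S=\alpha(U\cap E)$ and $S'=\alpha(U'\cap E)$. We have:
\begin{enumerate}
\item[$(*)$] If some number in $S$ has bit $i$ equal to $0$, then all numbers in $S$ with bit $i$ equal to $1$ agree on all lower bits.
\end{enumerate}
Indeed, a disagreement at bit $j<i$ would give three votes that rank $a_i$, $a_j$ and $p$, respectively, last within $\{p,a_j,a_i\}$. Symmetrically, $(*)$ holds for $S'$ with $0$ and $1$ exchanged.

Let $\sigma=\min S$ and $\sigma'=\max S'$. We label all numbers, with at most two exceptions, correctly as ``not in $S$'' or ``not in $S'$''. If $\sigma\ge\sigma'$, then numbers below $\sigma$ are not in $S$, numbers above $\sigma$ are not in $S'$, and $\sigma$ is the exception. Suppose that $\sigma<\sigma'$. Numbers below $\sigma$ are not in $S$, and numbers above $\sigma'$ are not in $S'$. Let $i$ be the highest bit where $\sigma$ and $\sigma'$ differ. It is $0$ in $\sigma$ and $1$ in $\sigma'$, and all numbers in $[\sigma,\sigma']$ agree on the higher bits. By $(*)$, the numbers in this interval with bit $i$ equal to $1$ are not in $S$, with at most one exception. Likewise, those with bit $i$ equal to $0$ are not in $S'$, with at most one exception.

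The labeling is determined by $\sigma$, $\sigma'$ and the exceptions, all of which are values of $\alpha$. So there are $O(n^4)$ possibilities. Do the same for the numbers $\beta(v)$ defined from $b_1,\dots,b_s$. If both $\alpha(v)$ and $\beta(v)$ are exceptions, put $v$ in $E_0$. Otherwise one of their labels certifies that $v\notin U'$ or that $v\notin U$, and we put $v$ in $E_1$ or $E_2$ accordingly. The pair $(\alpha(v),\beta(v))$ determines the signature, so at most four signatures occur in $E_0$.
\end{proof}

\begin{lemma}\label{lem:axes}
Given a frame, one can list in polynomial time $O(n^4)$ axes such that, for every $U\subseteq P$ with $U\in\SP$, the set $U\cap E$ is single-peaked on one of them.
\end{lemma}
\begin{proof}
We may assume that $U\cap E\ne\varnothing$. Choose $z\in U\cap E$, number the candidates in the order of $z$, and let $t^*$ be the code of an axis for $U$. For a vote $v$, cut $[1,m]$ after each $i$ such that $[1,i]$ is a prefix of $v$, and call the pieces the \emph{segments} of $v$. Then $v$ fixes $i\in[2,m-1]$ exactly when $i$ and $i+1$ are in the same segment.

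Choose $v_1\in U\cap E$ whose first segment is longest. Choose $v_2,v_3\in U\cap E$ whose segments containing $p$ have the smallest lower end and the largest upper end, respectively. Define a code $t$ as follows. If one of $v_1,v_2,v_3$ fixes $i$, let $t_i$ be the value that this vote forces by~\eqref{eq:rule}, which is $t_i^*$. Otherwise let $t_i=0$ exactly when $i$ and $i+1$ both belong to $\{a_1,\dots,a_r\}$ or both belong to $\{b_1,\dots,b_s\}$. The resulting axis is computed from the frame and $z,v_1,v_2,v_3$ alone.

Let $v\in U\cap E$ fix $i$. By Lemma~\ref{lem:code} it suffices to show that $t_i=t_i^*$, and we may assume that none of $v_1,v_2,v_3$ fixes $i$. By the choice of these votes, the segment $K$ of $v$ that contains $i$ and $i+1$ contains neither $1$ nor $p$. So $K$ lies above $p$ in both $z$ and $v$, or below $p$ in both. A vote in $E$ ranks the $a_j$ above $p$ by decreasing index and those below $p$ by increasing index, and the same holds for the $b_j$. Hence $z$ and $v$ agree on the order of the $a_j$ in $K$, and on the order of the $b_j$ in $K$.

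Modify the axis with code $t^*$ by assigning the $a_j$ in $K$ to the left of candidate $1$ and the $b_j$ in $K$ to the right. All other candidates keep their sides, and each side is still ordered outwards by $z$. A prefix of $v$ that ends in $K$ consists of all earlier segments and an initial part of $K$ on each side, so it is an interval of the new axis. Whether a prefix that ends in another segment is an interval depends only on the sides within that segment, which have not changed. So $v$ is single-peaked on the new axis. Coordinate $i$ of its code equals $t_i$ by construction, and equals $t^*_i$ by Lemma~\ref{lem:code}.
\end{proof}

The axis from Lemma~\ref{lem:axes} need not suit the voters in $U\setminus E$, so it does not by itself give us the group $U$. We combine it with the fact that an axis and a caterpillar can overlap in only polynomially many ways.

\begin{lemma}\label{lem:overlap}
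One can list in polynomial time subsets of $P$ with the following property. If $M$ is the set of voters single-peaked on a given axis and $T$ is a caterpillar, then some listed set $N$ satisfies $M\cap W_T\subseteq N\subseteq W_T$.
\end{lemma}
\begin{proof}
Let $D=M\cap W_T$. We list all sets of size at most one, so assume $|D|\ge2$. Let $T$ be given by $d_0,\dots,d_{m-1}$. Encode $v\in D$ by the binary number whose bit $i\ge1$ is $1$ if $d_i$ is first in $v|_{C_i}$, and $0$ if it is last. Let $y$ and $x$ be the votes with the smallest and the largest number, and let $h$ be the highest bit where they differ. All votes in $D$ agree above bit $h$.

Since $y$ ranks $d_h$ last within $C_h$, this candidate is an end of the axis restricted to $C_h$. Since $x$ ranks it first, $x|_{C_h}$ runs along the axis from that end. For $1\le i\le h$, the candidate $d_i$ is first or last in $x|_{C_i}$, so it is an end of the axis restricted to $C_i$. Therefore:
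\begin{enumerate}
\item[$(\dagger)$] If $v\in D$ has bit $i\le h$ equal to $1$, then $v|_{C_i}$ runs along the axis starting from $d_i$. In particular, it is $x|_{C_i}$ or its reverse.
\end{enumerate}
For $v\in D\setminus\{y\}$, let $i(v)\le h$ be the highest bit where $v$ and $y$ differ. This bit is $1$ in $v$. By $(\dagger)$, $v$ is obtained from $y$ by reordering the block $C_{i(v)}$ as in $x$ or in reverse. Let $l$ be the least value of $i(v)$, attained by $v^*$. If $y$ had a bit $i$ equal to $1$ with $l<i\le h$, then so would $v^*$, and $(\dagger)$ would give $y|_{C_i}=v^*|_{C_i}$, although they differ at bit $l$. So all these bits of $y$ are $0$. This means that the blocks $C_l,\dots,C_h$ start at the same position of $y$.

Let $N$ consist of $y$ and all voters whose votes arise from $y$ by reordering one block $C_i$, $l\le i\le h$, as in $x$ or in reverse. These votes are $T$-consistent, so $D\subseteq N\subseteq W_T$. As $|C_i|=i+1$, the set $N$ is determined by $x$, $y$, $l$, $h$ and the common starting position. This leaves $O(n^2m^3)$ possibilities.
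\end{proof}

\begin{lemma}\label{lem:sep}
One can compute in polynomial time a family $\mathcal R$ of subsets of $P$ with the following property. For every caterpillar $T$ and every $U\subseteq P\setminus W_T$ that is in $\SP$ or in $\VR$, some $R\in\mathcal R$ contains $W_T$ and is disjoint from $U$.
\end{lemma}
\begin{proof}
If $W_T=\varnothing$, take $R=\varnothing$. Otherwise take a frame as in Lemma~\ref{lem:frame}. If $U\in\SP$, let $M\supseteq U\cap E$ be the set of voters single-peaked on the axis from Lemma~\ref{lem:axes}, and let $N$ be as in Lemma~\ref{lem:overlap}. Then $R=(E\setminus M)\cup N$ works. If $U\in\VR$, apply Lemma~\ref{lem:bw} with $U'=U$ to get $U\cap E\subseteq E_0$. Then $R=(E\setminus E_0)\cup(W_T\cap E_0)$ works, and $|W_T\cap E_0|\le4$ because signatures in $W_T$ are distinct. In both cases, all possibilities for $R$ can be listed in polynomial time.
\end{proof}

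\begin{proof}[Proof of Theorem~\ref{thm:many}, tractable cases]
The case $k=1$ is recognition, and $k=2$ is covered by Theorem~\ref{thm:fast}. Let $k\ge3$. By the conditions on $\mathcal A$ and $\mathcal B$, at most two of the $X_i$ differ from $\Cat$, and at most two equal $\Cat$. If two equal $\Cat$, the others lie outside $\mathcal B\cup\mathcal C$, so they are $\SP$ or $\VR$. If only one does, then $k=3$, and the other two either include $\SP$ or $\VR$, or are $\WR$ and $\BR$. Up to order, this leaves three cases. In each we generate polynomially many assignments of lists, one of which is respected by a solution if there is any, and apply Lemma~\ref{lem:lists}.

\medskip\noindent\textbf{Case 1:} $(\Cat,X,Y)$ with $X\in\{\SP,\VR\}$ and $Y\in\mathcal D$. Take a solution and a caterpillar $T$ for its first group. Moving all of $W_T$ into that group keeps the solution valid. By Lemma~\ref{lem:sep}, some $R\in\mathcal R$ contains the first group and misses the second. Give the list $\{1,3\}$ to the voters in $R$, and $\{2,3\}$ to the rest.

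\medskip\noindent\textbf{Case 2:} $(\Cat,\Cat,X,Y)$ with $X,Y\in\{\SP,\VR\}$. As before, we may assume that $P_1\cup P_2=W_{T_1}\cup W_{T_2}$ for two caterpillars $T_1,T_2$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, let $R_{ij}\in\mathcal R$ contain $W_{T_i}$ and miss $P_j$. Then $(R_{13}\cap R_{14})\cup(R_{23}\cap R_{24})=P_1\cup P_2$. Give the list $\{1,2\}$ to the voters in this set, and $\{3,4\}$ to the rest.

\medskip\noindent\textbf{Case 3:} $(\Cat,\WR,\BR)$. If $P_1=\varnothing$, give everyone the list $\{2,3\}$. Otherwise guess a frame as in Lemma~\ref{lem:frame} for a caterpillar of $P_1$, a partition as in Lemma~\ref{lem:bw} for $U=P_2$ and $U'=P_3$, and the at most four voters in $P_1\cap E_0$. Give these voters the list $\{1\}$. Give $\{1,2\}$ to $E_1$, $\{1,3\}$ to $E_2$, and $\{2,3\}$ to everyone else.
\end{proof}

\section{Domains Closed under Concatenation}\label{sec:additive}

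We now show that, for a broad class of domains, the hypothesis of Theorem~\ref{thm:two} cannot be weakened. The \emph{concatenation} of profiles $(u_1,\dots,u_n)$ and $(v_1,\dots,v_n)$ on disjoint candidate sets is the profile whose $i$-th vote is $u_i$ followed by $v_i$. Call a domain \emph{additive} if it is hereditary, contains all one-voter profiles, and is closed under duplicating votes and under concatenation.

The domain $\GS$ is additive, since two trees can be joined at a new root. So is every domain defined by forbidding minors with three candidates and at least three distinct votes, provided no minor repeats a vote: a triple that meets both parts of a concatenation is ordered in at most two ways. This includes $\BR$, $\MRs$, $\WR$ and $\VR$. It also includes the domain $\Cond$ of profiles with no Latin square, which is value restriction in the sense of \citet{S66}, where the restricted position may depend on the triple.

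\begin{theorem}\label{thm:additive}
Let $X$ be an additive domain for which membership of profiles with at most three voters is decidable in polynomial time.
\begin{enumerate}
\item[(a)] \textup{\textsc{$X$ Voter $2$-Partition}} is in \textup{P} if $X$ is anchored, and is \textup{NP}-hard otherwise.
\item[(b)] For every $k\ge3$, \textup{\textsc{$X$ Voter $k$-Partition}} is \textup{NP}-hard, unless $X$ is the domain of all profiles or the domain of unanimous profiles.
\end{enumerate}
\end{theorem}
\begin{proof}
An \emph{$r$-gadget} is a profile $(z,x_1,\dots,x_r)\notin X$ that falls into $X$ when any one $x_i$ is deleted. Given an $r$-gadget, we reduce from the problem of $k$-coloring an $r$-uniform hypergraph $H$ with no monochromatic edge. This problem is NP-hard for all $r,k\ge2$ other than $r=k=2$ (see Appendix~\ref{app:hyper}).

Take $k+1$ disjoint copies of $H$, and let their vertices be the voters. For each edge, create a new copy of the candidates of the gadget. The $r$ vertices of the edge rank this block as $x_1,\dots,x_r$, and all other voters rank it as $z$. Concatenate the blocks. A set of voters that contains no edge is in $X$ on each block, and hence is in $X$. So a coloring gives a solution. Conversely, if $H$ is not $k$-colorable, then in any division into $k$ groups every copy has an edge inside one group. Some group therefore contains two disjoint edges. On the block of one of them, this group contains the whole gadget, so it is not in $X$.

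(a) The anchored case is Theorem~\ref{thm:two}. Otherwise there are $U\notin X$ and $z\in U$ with $\{z,u,v\}\in X$ for all $u,v\in U$. A minimal subset of $U$ that contains $z$ and is not in $X$ is an $r$-gadget with $r\ge3$.

(b) We need an $r$-gadget with $r\ge2$. If all two-voter profiles are in $X$, take a profile outside $X$ with as few voters as possible. Otherwise choose $(u,v)\notin X$ so that the number of adjacent swaps needed to turn $u$ into $v$ is smallest. Since $X$ contains a non-unanimous profile, it contains $(ab,ba)$, and by concatenation it contains all pairs of votes at distance at most one. So $u$ and $v$ are at distance at least two. Let $z$ be obtained from $u$ by one swap towards $v$. By minimality, $(z,u)$ and $(z,v)$ are in $X$, so $(z,u,v)$ is a $2$-gadget.
\end{proof}

The profile $(cba,abc,bca,cab)$ contains a Latin square, but its first voter belongs to none. So $\Cond$ is not anchored.

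\begin{corollary}\label{cor:cond}
\textup{\textsc{$\Cond$ Voter $k$-Partition}} is \textup{NP}-complete for every $k\ge2$.
\end{corollary}

Thus the two meanings of value restriction behave differently for two groups. Additivity cannot be omitted from Theorem~\ref{thm:additive}(a) unless $\mathrm P=\mathrm{NP}$. The single-crossing domain has a polynomial-time two-group problem \citep{JPE18}, yet it is not anchored: the profile $(abcd,bacd,badc,abdc)$ is not single-crossing, while any three of its votes are.

\section{Conclusion and Open Problems}

For anchored domains, knowing one voter from each group reduces the search for two patterns to 2-SAT, even when the patterns are of different kinds. For axes, circles, decision trees and caterpillars this takes linear time. We have also classified all fixed mixtures of the seven domains in $\mathcal D$, and shown that the two-group problem is NP-hard for every additive domain that is not anchored.

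Theorem~\ref{thm:additive} concerns groups from a single domain, and we do not have a classification for pairs of different additive domains when one of them is not anchored. Our algorithms for three and four groups have large exponents, which we have not tried to optimize. We also do not know whether two groups that are single-peaked on trees can be found in linear time.

\begin{thebibliography}{99}\small
\bibitem[Aspvall et~al.(1979)]{APT79} B.~Aspvall, M.~Plass, and R.~Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters}, 8, 1979.
\bibitem[Ballester and Haeringer(2011)]{BH11} M.~Ballester and G.~Haeringer. A characterization of the single-peaked domain. \emph{Social Choice and Welfare}, 36, 2011.
\bibitem[Black(1948)]{B48} D.~Black. On the rationale of group decision-making. \emph{Journal of Political Economy}, 56, 1948.
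\bibitem[Bose et~al.(1998)]{BBL98} P.~Bose, J.~Buss, and A.~Lubiw. Pattern matching for permutations. \emph{Information Processing Letters}, 65, 1998.
\bibitem[Bredereck et~al.(2016)]{BCW16} R.~Bredereck, J.~Chen, and G.~Woeginger. Are there any nicely structured preference profiles nearby? \emph{Mathematical Social Sciences}, 79, 2016.
\bibitem[Demange(1982)]{D82} G.~Demange. Single-peaked orders on a tree. \emph{Mathematical Social Sciences}, 3, 1982.
\bibitem[Doignon and Falmagne(1994)]{DF94} J.-P.~Doignon and J.-C.~Falmagne. A polynomial time algorithm for unidimensional unfolding representations. \emph{Journal of Algorithms}, 16, 1994.
\bibitem[Elkind et~al.(2022)]{survey} E.~Elkind, M.~Lackner, and D.~Peters. Preference restrictions in computational social choice: A survey. arXiv:2205.09092, 2022.
\bibitem[Erd\'elyi et~al.(2017)]{ELP17} G.~Erd\'elyi, M.~Lackner, and A.~Pfandler. Computational aspects of nearly single-peaked electorates. \emph{Journal of Artificial Intelligence Research}, 58, 2017.
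\bibitem[Faliszewski et~al.(2020)]{FKO20} P.~Faliszewski, A.~Karpov, and S.~Obraztsova. The complexity of election problems with group-separable preferences. In \emph{IJCAI}, 2020.
\bibitem[Faliszewski et~al.(2026)]{F26} P.~Faliszewski, J.~Jabrocki, S.~Ka\'zmierowski, K.~Pek\'arkov\'a, \v{S}.~Schierreich, and I.~Schlotter. Nearly group-separable elections. arXiv:2609.33535, 2026.
\bibitem[Feder et~al.(2003)]{FHKM03} T.~Feder, P.~Hell, S.~Klein, and R.~Motwani. List partitions. \emph{SIAM Journal on Discrete Mathematics}, 16, 2003.
\bibitem[Fitzsimmons and Lackner(2020)]{FL20} Z.~Fitzsimmons and M.~Lackner. Incomplete preferences in single-peaked electorates. \emph{Journal of Artificial Intelligence Research}, 67, 2020.
\bibitem[Garey and Johnson(1979)]{GJ79} M.~Garey and D.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem[Inada(1964)]{I64} K.~Inada. A note on the simple majority decision rule. \emph{Econometrica}, 32, 1964.
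\bibitem[Jaeckle et~al.(2018)]{JPE18} F.~Jaeckle, D.~Peters, and E.~Elkind. On recognising nearly single-crossing preferences. In \emph{AAAI}, 2018.
\bibitem[Kraiczy and Elkind(2022)]{KE22} S.~Kraiczy and E.~Elkind. Explaining preferences by multiple patterns in voters' behavior. In \emph{IJCAI}, pages 370--376, 2022. arXiv:2201.11195.
\bibitem[Lokshtanov et~al.(2014)]{LNRRS14} D.~Lokshtanov, N.~S.~Narayanaswamy, V.~Raman, M.~S.~Ramanujan, and S.~Saurabh. Faster parameterized algorithms using linear programming. \emph{ACM Transactions on Algorithms}, 11, 2014.
\bibitem[Lov\'asz(1973)]{L73} L.~Lov\'asz. Coverings and colorings of hypergraphs. In \emph{4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 1973.
\bibitem[Peters and Lackner(2020)]{PL20} D.~Peters and M.~Lackner. Preferences single-peaked on a circle. \emph{Journal of Artificial Intelligence Research}, 68, 2020.
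\bibitem[Sen(1966)]{S66} A.~Sen. A possibility theorem on majority decisions. \emph{Econometrica}, 34, 1966.
\bibitem[Trick(1989)]{T89} M.~Trick. Recognizing single-peaked preferences on a tree. \emph{Mathematical Social Sciences}, 17, 1989.
\bibitem[Yang(2020)]{Y20} Y.~Yang. On the complexity of constructive control under nearly single-peaked preferences. In \emph{ECAI}, 2020. arXiv:2002.03539.
\end{thebibliography}

\appendix

\section{Deferred Proof from Section~\ref{sec:two}}\label{app:tree}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
A vote $v$ is single-peaked on a tree exactly when its preference decreases along every path that starts at $\tp(v)$. Let $z\in U$, and suppose that for all $u,v\in U$ the set $\{z,u,v\}$ is single-peaked on some tree $T_{uv}$. We construct one tree for all of $U$.

Consider any tree on which $z$ and $v$ are single-peaked, and the path $\Pi_v$ in it from $\tp(z)$ to $\tp(v)$. A candidate off this path is ranked by both $z$ and $v$ below the nearest vertex of the path. If $c$ is on the path and $d\ne c$, then $c$ lies on the path from $\tp(z)$ to $d$ or on the path from $\tp(v)$ to $d$, so one of the two votes prefers $c$ to $d$. Thus $\Pi_v$ consists of the candidates that are not ranked below a common candidate by both votes, and it visits them in the order of $z$. In particular, $\Pi_v$ does not depend on the tree.

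Let $K$ be the union of the paths $\Pi_v$, $v\in U$. Any two of them, $\Pi_u$ and $\Pi_v$, start at $\tp(z)$ and lie in $T_{uv}$. So each vertex of $K$ other than $\tp(z)$ has the same predecessor on all paths that contain it, and $K$ is a tree. For $c\in\Pi_u$, the path in $K$ from $\tp(v)$ to $c$ lies in $\Pi_u\cup\Pi_v$, and hence in $T_{uv}$. So the preference of each $v\in U$ decreases along all paths of $K$ that start at $\tp(v)$.

Now let $c$ be a candidate outside $K$. For $v\in U$, the set $S_v=\{d\in K:d\succ_v c\}$ contains $\tp(v)$ and induces a subtree of $K$. For $u,v\in U$, consider the vertex of $\Pi_u\cup\Pi_v$ nearest to $c$ in $T_{uv}$. It lies on the paths from $\tp(u)$ and from $\tp(v)$ to $c$, so it belongs to $S_u\cap S_v$. Pairwise intersecting subtrees of a tree have a common vertex. Attach $c$ as a leaf to a common vertex of the sets $S_v$. Doing so for every $c$ outside $K$ gives a tree on which all votes of $U$ are single-peaked.
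\end{proof}

\section{Deferred Proof from Section~\ref{sec:additive}}\label{app:hyper}

We recall why $k$-coloring $r$-uniform hypergraphs is NP-hard in the range used above. It is NP-hard for $r=2$ and $k\ge3$ \citep{GJ79}, and for $r=3$ and $k=2$ \citep{L73}. To pass from $r$ to $r+1$, add a set $Z$ of $kr$ new vertices, make every $(r+1)$-subset of $Z$ an edge, and replace each old edge $e$ by the edges $e\cup\{w\}$, $w\in Z$. The valid colorings of $Z$ are those that use each color exactly $r$ times. Given such a coloring, $e$ is monochromatic if and only if some $e\cup\{w\}$ is. So the new hypergraph is $k$-colorable exactly when the old one is.

\end{document}
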